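# A Sharp Limit on the Value of Extra Support Indices in Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

Haddock, Needell, Zaeemzadeh and Rahnavard studied iterative hard thresholding (IHT) variants that retain the $k$ largest entries together with $\tilde k$ entries chosen by any other rule. We determine how much the best such rule can relax their non-symmetric isometry condition. For $s$-sparse signals with $\tilde k<s\le k$, unit steps, and arbitrary $k$-sparse starting points, the threshold on the isometry constant of order $s+2k$ is exactly $2/\big(2+(s-\tilde k)/\sqrt{sk}\big)$. At the threshold, one instance defeats every rule, including rules that know the signal. Below it, an explicit rule of that kind converges linearly and stably. We also show that freshly drawn random support indices come within a constant factor of the optimal condition number, while a fixed set of correct indices need not.

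## I. Introduction

Iterative hard thresholding [2] recovers a sparse signal by alternating gradient steps with truncation. In the asynchronous methods of [3, 4], a node also retains indices suggested by other nodes. The class $\mathrm{IHT}_{k,\tilde k}$ of [1] models this by keeping $\tilde k$ extra indices, which we call *hints*. Theorem 1 of [1] gives convergence for any hints when $\beta_{3k+2\tilde k}<1/8$. Theorem 2 of [1] states a smaller error horizon for random hints, under the same condition. Neither says whether good hints enlarge the class of matrices on which recovery succeeds.

Much is known without hints. Tight bounds on the thresholding operator [5, 6] give convergence under the symmetric condition $\delta_{3k}<(\sqrt5-1)/2$ [6]. For general objectives with restricted condition number $\kappa$, the support size needed to compete with $s$-sparse vectors is of order $\kappa^2s$ [7, 8]. In low-rank factorization, the sharp overparameterization factor for excluding spurious local minima is $(\kappa-1)^2/4$ [9, 10]. With a fixed known part of the support, the analysis in [11] lowers the order of the isometry condition but leaves its constant unchanged. These works do not bound the power of hints that vary over time and depend on the signal.

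In this paper, we find that bound. Write $\kappa=1/(1-\beta)$, where $\beta$ bounds the isometry constant of order $s+2k$, and let $\tilde k<s\le k$. Some hint rule recovers every $s$-sparse signal, for every such matrix and from every $k$-sparse start, if and only if
$$k>\frac{(\kappa-1)^2}{4}\cdot\frac{(s-\tilde k)^2}{s}.$$
For $s=k$, this reads $\beta<2k/(3k-\tilde k)$. If the start must be zero and $\tilde k\le s-2$, the threshold on $\beta$ moves by at most $1/(2\sqrt{sk})$. The case $\tilde k=0$ is the vector counterpart of the factor in [9, 10]; our contribution is the exact dependence on the hints. We then compare random hints with this optimum and sharpen the horizon in Theorem 2 of [1], under an isometry condition of higher order.

## II. Notation

We observe $y=Ax+e$ with $A\in\mathbb R^{m\times N}$. Following [1, 2], we write $\beta_t\le\beta$ when
$$(1-\beta)\|z\|^2\le\|Az\|^2\le\|z\|^2\quad\text{for all $t$-sparse } z .$$
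Throughout, $0<\beta<1$, $\kappa=1/(1-\beta)$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathrm{supp}_k(z)$ consists of exactly $k$ indices of largest magnitude, with ties broken arbitrarily. We write $z_\Lambda$ for the restriction of $z$ to $\Lambda$, $\mathbf 1_\Lambda$ for the indicator vector, and $a_+=\max(a,0)$. Let $x^s=x_{\mathrm{supp}_s(x)}$ and $\tilde e=A(x-x^s)+e$.

One iteration of $\mathrm{IHT}_{k,\tilde k}$ computes
$$b^{(n)}=x^{(n-1)}+A^T(y-Ax^{(n-1)}),\qquad T^{(n)}=\mathrm{supp}_k(b^{(n)}),$$
$$U^{(n)}=T^{(n)}\cup W^{(n)},\qquad x^{(n)}=b^{(n)}_{U^{(n)}} .$$
Here $W^{(n)}$ is a set of at most $\tilde k$ hints. A *rule* for choosing it may depend on $A$, $x$, the whole history, and random bits.

For integers $0\le\ell<s\le k$, define
$$w=\sqrt{k/s},\qquad \gamma=\frac{s-\ell}{\sqrt{sk}},\qquad \beta_*(s,k,\ell)=\frac{2}{2+\gamma}.$$
Note that $0<\gamma\le 1/w\le1$ and $w\gamma=1-\ell/s$. Also, $\beta<\beta_*$ is equivalent to $\kappa-1<2/\gamma$.

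## III. Main Results

We begin with the lower bound. Counterexamples such as those in [8–10] exhibit a bad stationary point. Changing hints can move the iterate away from such a point, so we construct a region that no sequence of hints can leave.

**Theorem 1.** *Let $0\le\ell<s\le k$ and $N\ge s+k$. Consider noiseless runs of $\mathrm{IHT}_{k,\tilde k}$, with any $\tilde k$ and any rule, in which each $W^{(n)}$ contains at most $\ell$ indices of $\mathrm{supp}(x)$. (When $\tilde k=\ell$, every run qualifies.)*

*(a) If $\beta\ge\beta_*(s,k,\ell)$, there are a matrix with $\beta_N\le\beta$, a signal $x$ with $s$ nonzero entries, and a $k$-sparse $x^{(0)}$ such that every such run satisfies*
$$T^{(n)}\cap\mathrm{supp}(x)=\emptyset\quad\text{and}\quad\|x-x^{(n)}\|\ge\|x\|/\sqrt2\qquad\text{for all }n\ge1 .$$

*(b) If $\ell\le s-2$ and $\beta>\beta_*(s-1,k-1,\ell)$, there are a matrix with $\beta_N\le\beta$ and an $s$-sparse $x$ such that every such run from $x^{(0)}=0$ satisfies $\inf_n\|x-x^{(n)}\|>0$.*

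*Proof.* (a) Take disjoint sets $S$ and $C$ of sizes $s$ and $k$. Put $X=1+w$ and
$$x=X\mathbf 1_S,\qquad v=\frac{\mathbf 1_S}{\sqrt{2s}}-\frac{\mathbf 1_C}{\sqrt{2k}},\qquad A=(I-\beta vv^T)^{1/2}.$$
Since $\|v\|=1$, we have $\beta_N\le\beta$. Let $\mathcal Z$ be the set of vectors $z$ supported on $S\cup C$ such that:

- the entries on $S$ lie in $[0,1)$, and at most $\ell$ of them are nonzero;
- the entries on $C$ share a common value $c\in(1,X/w]$.

Start from $x^{(0)}=(X/w)\mathbf 1_C\in\mathcal Z$.

Let $z\in\mathcal Z$, and let $\mu\in[0,\ell/s]$ be the mean of its entries on $S$. Its proxy $b=x-\beta\langle v,x-z\rangle v$ equals $X-a$ on $S$, equals $a/w$ on $C$, and vanishes elsewhere, where
$$a=\frac\beta2(X-\mu+wc).$$
We have $a\le\beta X<X$, and
$$a>\frac\beta2\Big(2w+1-\frac\ell s\Big)=\beta w\Big(1+\frac\gamma2\Big)\ge w .$$
Thus $b$ lies in $(0,1)$ on $S$ and in $(1,X/w)$ on $C$. The greedy set is therefore $C$, and the next iterate lies in $\mathcal Z$ for any admissible hints. Finally, every $z\in\mathcal Z$ satisfies
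$$\|x-z\|^2\ge sw^2+k=2sw^2\ge\|x\|^2/2 .$$

(b) Let $S,C,v,w,\gamma,X$ be as in (a), for the parameters $(s',k-1,\ell)$ with $s'=s-1$. Take one more index $i_0$. For small $\delta>0$ and $\sigma=\sqrt{1-\delta^2}$, set
$$\bar v=\delta\mathbf 1_{\{i_0\}}+\sigma v,\qquad A=(I-\beta\bar v\bar v^T)^{1/2},\qquad x=H\mathbf 1_{\{i_0\}}+X\mathbf 1_S .$$
With $a_n=\beta\sigma\langle\bar v,x-x^{(n-1)}\rangle/\sqrt{2s'}$, the proxy $b^{(n)}$ equals $X-a_n$ on $S$, $a_n/w$ on $C$, and $H-a_n\delta\sqrt{2s'}/\sigma$ at $i_0$.

Choose $H$ so that $a_1=X$ when $x^{(0)}=0$. Then
$$\delta H=\frac{X\sqrt{2s'}}{\beta\sigma}-\sigma X\sqrt{s'/2}\ \ge\ X\sqrt{s'/2}.$$
We can therefore fix $\delta$ so small that $H-X\delta\sqrt{2s'}/\sigma>1$ and $\beta(1+\sigma^2\gamma/2)\ge1$.

Suppose $a_n\in(w,X]$. Then $T^{(n)}=C\cup\{i_0\}$, and for some $\mu\in[0,\ell/s']$,
$$a_{n+1}=\beta\delta^2a_n+\frac{\beta\sigma^2}{2}(X-\mu+a_n).$$
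This is at most $\beta X$ and exceeds $\beta w(1+\sigma^2\gamma/2)\ge w$. By induction, $T^{(n)}$ never meets $S$. Since $\ell<s'$, every iterate vanishes somewhere on $S$, so its error is at least $X$. □

Part (a) also holds for any adaptive step sizes $\eta\in(0,1]$, because the entries of $(1-\eta)z+\eta b$ lie in the ranges defining $\mathcal Z$. The examples can also be made underdetermined. Replace $A$ by $\mathrm{diag}(A,B)$, where $B$ is a wide matrix with the desired isometry property; the iterates vanish on the new coordinates.

We now show that the threshold in part (a) is exact. Fix an ordering of $S=\mathrm{supp}_s(x)$ by nonincreasing $|x_j|$. The *priority rule* takes $W^{(n)}$ to be the first $\tilde k$ elements of $S\setminus T^{(n)}$. If there are fewer, it takes all of them and may fill the remaining places arbitrarily. This is an oracle rule, since it uses the support and the order of the magnitudes.

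**Theorem 2.** *Let $0\le\tilde k<s\le k$ and $\gamma=(s-\tilde k)/\sqrt{sk}$. Suppose $\beta_{s+2k}\le\beta<\beta_*(s,k,\tilde k)$. For every $x$, every $e$, and every $k$-sparse $x^{(0)}$, the priority rule satisfies*
$$\|x^s-x^{(n)}\|\le\rho^n\|x^s-x^{(0)}\|+\frac{\sqrt3}{1-\rho}\|\tilde e\|,\qquad \rho=\sqrt{\frac{3\beta}{2+(1-\gamma)\beta}}<1 .$$

*Proof.* Fix $n$ and omit the superscript from $b,T,W,U$. Let $U^-=U^{(n-1)}$, with $U^-=\mathrm{supp}(x^{(0)})$ when $n=1$.

Either $W\subset S$, or $S\subset U$ and $|U|<k+s$. In both cases $|U\setminus S|\le k$, and the same bound holds for $U^-$. Hence $\Omega=S\cup U^-\cup U$ has at most $s+2k$ elements. Define
$$u=x^s,\qquad r=u-x^{(n-1)},\qquad r'=u-x^{(n)},$$
$$h=(b-u)_\Omega,\qquad g=(b-x^{(n-1)})_\Omega=h+r .$$
We will prove three inequalities:
$$\Big(\frac2\beta-1\Big)\|h\|^2+\|g\|^2\le\Big(\|r\|+\sqrt{2/\beta}\,\|\tilde e\|\Big)^2,\tag{1}$$
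$$\|r'\|^2\le3\|h\|^2,\tag{2}$$
$$\|r'\|^2\le(1+\gamma)\|h\|^2+\|g\|^2.\tag{3}$$

These imply the theorem. Indeed, $\Delta=2/\beta-2-\gamma$ is positive and $1+\Delta/3=\rho^{-2}$. Add $\Delta/3$ times (2) to (3) and apply (1). Since $2\rho^2/\beta\le3$, we obtain
$$\|r'\|\le\rho\|r\|+\sqrt3\,\|\tilde e\|,$$
and iterating gives the stated bound.

*Proof of (1).* The matrix $M=I-A_\Omega^TA_\Omega$ has spectrum in $[0,\beta]$, and $h=-Mr+A_\Omega^T\tilde e$. Both $I-(2/\beta)M$ and $A_\Omega^T$ have norm at most one, so
$$\Big\|\frac2\beta h+r\Big\|\le\|r\|+\frac2\beta\|\tilde e\| .$$
Squaring, cancelling $\|r\|^2$, and multiplying by $\beta/2$ gives
$$\frac2\beta\|h\|^2+2\langle h,r\rangle\le2\|r\|\|\tilde e\|+\frac2\beta\|\tilde e\|^2 .$$
Now substitute $2\langle h,r\rangle=\|g\|^2-\|h\|^2-\|r\|^2$ and use $2/\beta\ge1$.

*Proof of (2).* Let $D=S\setminus U$ be the set of missed indices, let $C=T\setminus S$, and let $\tau=\min_{j\in T}|b_j|$. Since $r'$ equals $-h$ on $U$, equals $u$ on $D$, and vanishes elsewhere,
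$$\|r'\|^2=\|h_{S\cup U}\|^2+\sum_{j\in D}(u_j^2-h_j^2).\tag{4}$$
We have $|h_j|=|b_j|\ge\tau$ on $C$ and $|b_j|\le\tau$ off $T$. Also $|C|\ge|S\setminus T|\ge|D|$. As $u_j=b_j-h_j$, the sum in (4) is at most
$$2\|b_D\|^2+\|h_D\|^2\le2\|h_C\|^2+\|h_D\|^2\le2\|h\|^2 .$$

*Proof of (3).* By (4), it suffices to show that
$$\sum_{j\in D}(u_j^2-h_j^2)\le\gamma\|h\|^2+\|g\|^2.\tag{5}$$
Assume $d=|D|\ge1$, since otherwise there is nothing to prove. Then $W\subset S\setminus T$ and $|U|=k+\tilde k$. Writing $\bar d=s-\tilde k$, we have $d\le\bar d$ and $|C|=k-\bar d+d$.

The idea is to charge the term $b_j^2$ of each missed index to $\|g\|^2$. This fails for some newly missed indices, but we will see that there are at most $\bar d-d$ of those.

*Step 1: counting.* Let $E=T\setminus U^-$, $F=W\setminus U^-$, and
$$\nu=\big(|D\cap U^-|-|E|\big)_+ .$$
We claim that
$$\nu\le|F|\qquad\text{and}\qquad d+\nu\le\bar d.\tag{6}$$
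First,
$$|D\cap U^-|\le|U^-\setminus U|=|E|+|F|-\big(|U|-|U^-|\big),$$
which gives $\nu\le|F|$. If $n=1$, then $|U|-|U^-|\ge\tilde k\ge|F|$, so $\nu=0$. If $n>1$, the first $\tilde k$ elements of $S$ belong to both $U^-$ and $U$. The disjoint sets $D$ and $F$ therefore lie among the other $\bar d$ elements of $S$. This proves (6).

Choose $\nu$ indices $j\in D\cap U^-$ and pair them with distinct indices $i\in F$. Let $\mathcal P$ be the set of these pairs $(j,i)$, and let $D_1$ be the unpaired part of $D$.

Off $U^-$ we have $g_j=b_j$ for $j\in\Omega$. Moreover, $|D_1\cap U^-|\le|E|$, with $|b_j|\le\tau$ on $D_1$ and $|b_j|\ge\tau$ on $E$. Hence
$$\|g\|^2\ge\sum_{j\in D_1}b_j^2+\sum_{(j,i)\in\mathcal P}b_i^2.\tag{7}$$

*Step 2: reduction to scalar inequalities.* Put
$$X=\max_{j\in D}|u_j|,\qquad Y=\min\{(X-\tau)_+,\ \tau/\gamma\},$$
$$R=Y^2/w+w\tau^2,\qquad c=R-\gamma(Y^2+\tau^2).$$
Then $R\ge2\tau Y$, and $c\ge0$ because $\gamma\le1/w\le w$. The identities $\bar d/w=\gamma s$ and $\bar dw=\gamma k$ give
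$$\bar d\,c=\gamma\big(\tilde kY^2+(k-\bar d)\tau^2\big).$$
By the priority rule, every $i\in W$ has $|u_i|\ge X$, and hence $|h_i|\ge Y$. Summing over the disjoint sets $D$, $W$ and $C$ yields
$$\gamma\|h\|^2\ge\bar d\,c+\gamma\sum_{j\in D}(h_j^2+\tau^2)+\gamma\sum_{(j,i)\in\mathcal P}(h_i^2-Y^2).\tag{8}$$

Write $Q_j=u_j^2-(1+\gamma)h_j^2-\gamma\tau^2$. We will show that for all $j\in D$ and $i\in W$,
$$Q_j-b_j^2\le c,\tag{9}$$
$$Q_j-b_i^2-\gamma(h_i^2-Y^2)\le2c.\tag{10}$$
Apply (9) on $D_1$ and (10) on $\mathcal P$. By (7) and (8), the left side of (5) minus its right side is then at most
$$(d-\nu)c+2\nu c-\bar d\,c,$$
which is nonpositive by (6).

*Step 3: proof of (9).* With $t=|h_j|$, the inequality reads
$$-2b_jh_j+\gamma(Y^2-t^2)\le R .$$
The function $t\mapsto2\tau t-\gamma t^2$ increases up to its maximum at $\tau/\gamma$. So if $t\le Y$ or $Y=\tau/\gamma$, the left side is at most $2\tau Y\le R$.

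Otherwise $t>Y$ and $|u_j|\le\tau+Y$, and it suffices to show $-2b_jh_j\le R$. We may assume $b_jh_j<0$, so that $|b_j|+t=|u_j|\le\tau+Y$.

- If $Y\ge\tau$, then $|b_j|\le\tau$ gives $2|b_j|t\le2\tau Y\le R$.
- If $Y<\tau$, then $2|b_j|t\le(\tau+Y)^2/2\le\tau^2+Y^2\le R$. The last inequality holds because $R-\tau^2-Y^2=(w-1)(\tau^2-Y^2/w)$.

*Step 4: proof of (10).* By Cauchy–Schwarz,
$$b_i^2+\gamma h_i^2\ge\frac{\gamma}{1+\gamma}u_i^2\ge\frac{\gamma}{1+\gamma}X^2.\tag{11}$$
If $Y=\tau/\gamma$, then $X\ge\tau(1+\gamma)/\gamma$. Thus (11) gives $b_i^2+\gamma(h_i^2-Y^2)\ge\tau^2\ge b_j^2$, and (10) follows from (9).

Otherwise $Y=(X-\tau)_+<\tau/\gamma$. The function $t\mapsto t^2-(1+\gamma)(t-\tau)_+^2$ increases on $[0,\tau+\tau/\gamma]$, and $|h_j|\ge(|u_j|-\tau)_+$. Hence $Q_j\le X^2-(1+\gamma)Y^2-\gamma\tau^2$. By (11) and $X\le Y+\tau$, the left side of (10) is at most
$$\frac{(Y+\tau)^2}{1+\gamma}-Y^2-\gamma\tau^2 .$$
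With $a=1/w-\gamma\ge0$, it remains to show that
$$\frac{(Y+\tau)^2}{1+\gamma}\le(1+2a)Y^2+(2w-\gamma)\tau^2 .$$
By Cauchy–Schwarz, this follows from
$$\frac1{1+2a}+\frac1{2w-\gamma}\le1+\gamma .$$
If $a\le1/2$, the left side is at most $(1-a)+1/w=1+\gamma$. If $a>1/2$, it is at most $\frac12+\frac1{2-\gamma}\le\frac12+\frac{1+\gamma}2\le1+\gamma$. This proves (10), and with it (3). □

For approximately sparse signals, the upper isometry bound of order $s$ implies
$$\|\tilde e\|\le\|x-x^s\|+\frac{1}{\sqrt s}\|x-x^s\|_1+\|e\|$$
by [12, Proposition 3.5]. So Theorem 2 has the same form as Theorem 1 of [1].

Theorems 1(a) and 2 give the exact threshold at every isometry order of at least $s+2k$. For zero starts and $\tilde k\le s-2$, Theorem 1(b) places the threshold between $\beta_*(s,k,\tilde k)$ and $\beta_*(s-1,k-1,\tilde k)$. The two values of $\gamma$ differ by at most $1/\sqrt{sk}$, so these endpoints differ by at most $1/(2\sqrt{sk})$.

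We next consider random hints. In the model of [1], with distinct hints drawn afresh at each iteration, every true index is hinted with probability $q=p\tilde k/s$. The following proof averages the two-dimensional thresholding estimate of [5, 6] over the hints.

**Theorem 3.** *Let $x$ have support $S$ of size $s$, let $x^{(0)}=0$, and suppose $\beta_{s+2k+2\tilde k}\le\beta$. Suppose that, conditionally on the past and on $T^{(n)}$, each index of $S$ lies in $W^{(n)}$ with probability at least $q$. Put*
$$\bar w=\max\{1,\sqrt{k/s}\},\qquad\lambda=\frac{1+\sqrt{1+4\bar w^2}}{2\bar w^2},\qquad L=\sqrt{1+(1-q)\lambda},$$
*and assume $L\beta<1$.*

*(a) If $s\le k$, then*
$$\big(\mathbb E\|x-x^{(n)}\|^2\big)^{1/2}\le(L\beta)^n\|x\|+\frac{L\|e\|}{1-L\beta}.$$

*(b) If $s>k$, the magnitudes $|x_j|$ are constant on $S$, and $e=0$, then with $\alpha=(1-k/s)(1-q)$,*
$$\mathbb E\|x-x^{(n)}\|^2\le\Big((L\beta)^{2n}+\frac{\alpha}{1-L^2\beta^2}\Big)\|x\|^2 .$$
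*If the conditional probabilities equal $q$, then also $\mathbb E\|x-x^{(n)}\|^2\ge\alpha\|x\|^2$.*

*Proof.* Condition on the past and on $T=T^{(n)}$. Let $h=b-x$, $J=S\setminus T$, $C=T\setminus S$, and $D=J\setminus W$. For every outcome of the hints, the isometry property on $S\cup U^{(n-1)}\cup U$ gives
$$\|h_{S\cup U}\|\le B:=\beta\|x-x^{(n-1)}\|+\|e\| .$$
Identity (4) holds with $u=x$. Each $j\in J$ belongs to $D$ with probability at most $1-q$, and
$$x_j^2-h_j^2\le b_j^2+2|b_j||h_j| .$$

(a) Here $|C|=k-s+|J|\ge\bar w^2|J|$, so $\|b_J\|\le\|h_C\|/\bar w$. Therefore
$$\sum_{j\in J}\big(b_j^2+2|b_j||h_j|\big)\le\frac{\|h_C\|^2}{\bar w^2}+\frac{2\|h_C\|\|h_J\|}{\bar w}\le\lambda B^2,$$
since $\lambda$ is the largest eigenvalue of this quadratic form in $(\|h_C\|,\|h_J\|)$. The conditional mean of $\|x-x^{(n)}\|^2$ is thus at most $L^2B^2$. Take expectations, apply Minkowski's inequality, and iterate.

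(b) Now $|J|=|C|+s-k$. Apply the preceding estimate, with $\bar w=1$, to any $|C|$ indices of $J$. For the other $s-k$ indices, use $x_j^2-h_j^2\le\|x\|^2/s$. The conditional mean is at most $L^2B^2+\alpha\|x\|^2$, and iteration gives the upper bound.

For the lower bound, $\|x-x^{(n)}\|^2\ge|D|\,\|x\|^2/s$ and $\mathbb E|D|\ge(1-q)(s-k)$. □

## IV. Examples

**Random hints against optimal hints.** Let $\ell<s\le k$, and draw a fresh uniform $\ell$-subset of the support at each iteration, so that $q=\ell/s$. By Theorem 1(a), no choice of $\ell$ hints is guaranteed to succeed from every $k$-sparse start once
$$\kappa-1\ge\frac{2w}{1-q}.$$
Since $L\le1+(1-q)\lambda/2$, Theorem 3(a) gives convergence in mean square whenever
$$\kappa-1<\frac{2}{(1-q)\lambda}.$$
Its proof applies to any $k$-sparse start, with $\|x-x^{(0)}\|$ in place of $\|x\|$. The ratio of the two bounds is
$$w\lambda=\frac{1+\sqrt{1+4w^2}}{2w}.$$
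This is at most $(1+\sqrt5)/2$ and tends to one as $k/s\to\infty$. In that limit, random hints are asymptotically optimal.

**Correct hints that help much less.** Take the instance of Theorem 1(a) with parameters $(s-\ell,k,0)$. Append $\ell$ coordinates on which $v=0$ and $x=1/2$, and always hint those coordinates. Their proxy values equal $1/2$, so they never enter the greedy set, and the other coordinates evolve as before.

Every hint is correct, and the hints cover a fraction $q=\ell/s$ of the support. Nevertheless, recovery fails as soon as
$$\kappa-1\ge\frac{2w}{\sqrt{1-q}}.$$
For $s=k$, the three bounds compare as follows.

| Fraction $q$ of the support hinted | Fixed correct hints can fail at | Fresh random hints succeed for | Best rule succeeds exactly for |
|---|---|---|---|
| $0.75$ | $\kappa=5$ | $\kappa\le6.4$ | $\kappa<9$ |
| $0.96$ | $\kappa=11$ | $\kappa\le32$ | $\kappa<51$ |
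| $0.99$ | $\kappa=21$ | $\kappa\le125$ | $\kappa<201$ |

Thus the fraction of the support covered by shared indices, which Figure 2 of [1] measures, does not by itself determine their worst-case value.

**The horizon for flat signals.** In Theorem 3(b), suppose $\beta\le1/8$ and the conditional probabilities equal $q$. Then $L^2\beta^2<0.041$, so the limit superior of the root-mean-square error lies between
$$\sqrt\alpha\,\|x\|\qquad\text{and}\qquad1.022\sqrt\alpha\,\|x\| .$$
The upper bound also bounds the mean error. The horizon stated in [1] is $(5+4/\sqrt k)\sqrt{\alpha s}\cdot\sqrt\alpha\,\|x\|$. We therefore remove a factor of order $\sqrt{\alpha s}$, at the price of isometry order $s+2k+2\tilde k$ in place of $3k+2\tilde k$.

## V. Conclusions

For $\tilde k<s\le k$ and arbitrary $k$-sparse starts, the best choice of extra indices in $\mathrm{IHT}_{k,\tilde k}$ multiplies the tolerable value of $\kappa-1$ by exactly $s/(s-\tilde k)$. In particular, no source of hints removes the quadratic dependence of $k/s$ on $\kappa$ if each hint set covers at most a fixed fraction $q<1$ of the support.

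These results concern the full-gradient model of [1] and do not cover longer steps or stochastic gradients. For fresh random hints with $k/s$ bounded, we have located the threshold on $\kappa-1$ only to within a factor of the golden ratio. Whether it equals the optimal threshold remains open.
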